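# The Cost of Dropping Constraints in Multiple Exchange Methods for Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple exchange method adds many violated constraints at once and drops those that have been slack for $r$ consecutive iterations. We study how its worst-case behavior depends on $r$ for convex min-max semi-infinite programs with $n$ variables and a Slater point. The upper bounds concern the complete method, which adds every violated or active constraint. If $n\le 2r$ and the subproblem values increase strictly, they converge linearly to the optimal value, without strict convexity or a Haar condition. For every $n>2r$ they can increase strictly to a wrong limit, even for a linear problem. For strongly convex objectives and Lipschitz constraints, the worst-case number of iterations over all dimensions is $\Theta(\sqrt T+T/r)$, where $T$ is a condition number inversely proportional to the tolerance. Finally, we construct linear and strictly convex quadratic programs with $N$ constraints on which, from a prescribed start, every selection rule that includes a most violated constraint needs at least $2^{N/(2r+2)}$ iterations. For the complete method with strictly increasing values, this exponent is optimal up to a factor $O(\log(r+1))$.

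**Keywords.** Constraint dropping; iteration complexity; multiple exchange method; semi-infinite programming

**Mathematics Subject Classification.** 90C34; 90C25; 90C60; 65K05

## 1. Introduction

The subject of this article is the min-max problem

$$(P)\qquad \min_{x\in\mathbb R^n}\ f(x):=\max\{f_1(x),\dots,f_\ell(x)\}\quad\text{s.t.}\quad g(x,\omega)\le0\quad\forall\omega\in\Omega,$$

under the following standing hypotheses.

**Assumption 1.1.**

(a) $\Omega\subset\mathbb R^m$ is nonempty and compact. It may be finite.

(b) Each $f_i$ is convex and continuously differentiable.

(c) Both $g$ and $\nabla_xg$ are continuous, and each $g(\cdot,\omega)$ is convex.

(d) Problem (P) has a Slater point and an optimal solution. Its value is denoted by $v^*$.

An exchange method solves a relaxation of (P), drops slack constraints, adds violated ones, and repeats; see [11] for a survey. Convergence under dropping has been studied since Topkis [17] and Eaves and Zangwill [8]. Zhang and Wu [20], following [21], drop every constraint with a zero multiplier. They prove finite termination for bounded iterates under strict convexity or a rank condition, with additional hypotheses on the multipliers in some cases. They note that several constraints may be added at once, and this multiple exchange version solves each of their test problems in at most six iterations. Multiple exchange is also classical in Chebyshev approximation [18], and its dual form is the sifting method of linear programming [3].

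Is this combination of adding much and keeping little efficient? There is a reason to hope so. By an observation of Clarkson [6], if all violated constraints are added and none is dropped, then $n$ iterations suffice to reach the optimal value. With dropping, the closest bound known to us is that of Oustry and Cerulli [15]. For a strongly convex objective and constraints linear in $x$, they reach violation $\rho$ in $O(1/\rho)$ iterations. Their framework allows a constraint to be dropped only after several inactive iterations, but the bound shows no benefit from this delay.

We quantify the effect of the delay. Let $r\ge1$ be the number of consecutive slack iterations after which a constraint is dropped, so that $r=1$ corresponds to [20]. Call the method *complete* if it adds every violated or active constraint. Call a run *regular* if its subproblem values increase strictly. Our results are as follows.

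1. **A threshold at half the dimension.** If $n\le2r$, the values of every regular complete run converge linearly to $v^*$, with a ratio that depends on the problem and the first iterates. If $n>2r$, a regular complete run can have a wrong limit (Theorems 3.1 and 4.1).

2. **The exact order under strong convexity.** With Lipschitz constraints and unrestricted dimension, the complete method needs $\Theta(\sqrt T+T/r)$ iterations in the worst case, where $T$ is proportional to $1/\rho$. No selection rule that includes a most violated constraint improves this by more than a factor $O(\log T)$ (Theorems 3.2 and 4.3).

3. **Exponential behavior with $N$ constraints.** For every $r$ there are linear and strictly convex quadratic programs on which all such rules need at least $2^{N/(2r+2)}$ iterations from a prescribed start. A regular complete run needs at most $(r+1)(e(r+1))^{N/(r+1)}$ iterations (Theorems 3.3 and 4.2).

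Exponential examples for single exchanges include those of Klee and Minty [13], Jeroslow [12], and De Loera, Haddock and Rademacher [7]. The closest predecessors of the third result are the bound of Schurr and Szabó [16] for the BottomTop process on abstract cubes, and the bounds of Friedmann [10] and Fearnley [9] for simultaneous switching in games and Markov decision processes. These anticipate exponential behavior of the complete rule for $r=1$. Our example treats every $r$ with a nearly optimal exponent, and it covers all the above selection rules at once.

One ingredient of that example is known: the description of a polygon with exponentially many sides by repeated folding [2], in the sawtooth form of [1, 19]. Exponentially many breakpoints in parametric linear programming appear in [14]. What we add is a coupling of $r+1$ staggered copies, in which each constraint is dropped before it could become useful.

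Section 2 describes the algorithm. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 lists limitations and open questions.

## 2. Algorithm description

For a compact set $B\subset\Omega$, consider

$$P[B]:\qquad \min\ f(x)\quad\text{s.t.}\quad g(x,\omega)\le0\quad\forall\omega\in B.$$

We write

$$A(x):=\{\omega\in\Omega: g(x,\omega)\ge0\},\qquad V(x):=\{\omega\in\Omega: g(x,\omega)>0\},$$

and $G(x):=\max\{0,\max_{\omega\in\Omega}g(x,\omega)\}$. The following optimality condition is standard; see, e.g., [11], applied to the epigraph form of $P[B]$. The bound $n$ comes from Carathéodory's theorem.

**Theorem 2.1.** *A feasible point $x$ of $P[B]$ is optimal if and only if there are at most $n$ indices $\omega_i\in B$ with $g(x,\omega_i)=0$, and numbers $\nu_i>0$, such that*

$$-\sum_i\nu_i\nabla_xg(x,\omega_i)\in\partial f(x).\tag{1}$$

In particular, there is $\Lambda>0$ such that

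$$v^*\le f(x)+\Lambda G(x)\qquad\forall x\in\mathbb R^n.\tag{2}$$

Any positive upper bound on $\sum_i\nu_i$ at a solution of (P) has this property.

**Algorithm 2.1 (multiple exchange with retention length $r$).**

**Step 0.** Choose $\rho\ge0$ and a compact set $\bar\Omega_0\subset\Omega$. Set $k:=0$.

**Step 1.** Compute a solution $x^k$ of $P[\bar\Omega_k]$ and put $v_k:=f(x^k)$. If $G(x^k)\le\rho$, stop.

**Step 2.** Choose a compact set $\Omega_k$ with

$$\bar\Omega_k\cap A(x^k)\ \subset\ \Omega_k\ \subset\ \bar\Omega_k\cap\big(A(x^k)\cup\dots\cup A(x^{k-r+1})\big),$$

where terms with a negative superscript are omitted.

**Step 3.** Choose a compact set $E_k\subset A(x^k)$ containing a maximizer of $g(x^k,\cdot)$. Put $\bar\Omega_{k+1}:=\Omega_k\cup E_k$, increase $k$ by one, and return to Step 1.

We consider runs whose subproblems have optimal solutions. The number of iterations is the index at which the run stops. Some remarks are in order.

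(a) A run is *complete* if the largest sets are chosen in Steps 2 and 3. By induction, it then satisfies

$$\bar\Omega_{k+1}=A(x^k)\cup\dots\cup A(x^{k-r+1}).\tag{3}$$

(b) Step 3 covers adding one most violated constraint, several most violated constraints, or all violated local maximizers. Step 2 also covers purging all slack constraints once every $r$ iterations.

(c) The rule of [20] also drops active constraints with zero multiplier. Along the paths constructed in Section 4 every active constraint has a positive multiplier, so that rule agrees there with Step 2 for $r=1$.

(d) A complete run also adds constraints violated by less than $\rho$, and for infinite $\Omega$ its subproblems may be semi-infinite. It is directly implementable on a grid. Theorems 3.1 and 3.2 do not involve the number of grid points.

**Lemma 2.1.** *In every run, $x^k$ solves $P[\Omega_k]$ and $v_k\le v_{k+1}\le v^*$. If $x^k$ is the only solution of $P[\Omega_k]$, then $v_k<v_{k+1}$. In a complete run,*

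$$A(x^j)\cap V(x^k)=\emptyset\qquad\text{whenever }0<k-j\le r.\tag{4}$$

*Proof.* The indices in (1) for $P[\bar\Omega_k]$ survive Step 2, so $x^k$ solves $P[\Omega_k]$. The point $x^{k+1}$ is feasible for this problem. It differs from $x^k$ because it satisfies a constraint that $x^k$ violates. Since all subproblems are relaxations of (P), the assertions on the values follow. Property (4) follows from (3). □

Thus the uniqueness hypothesis of [20, Lemma 3.1] implies regularity. By (4), each constraint is violated by at most one of any $r+1$ consecutive iterates of a complete run.

## 3. Convergence analysis

The first lemma shows that an affine dependence between early and late iterates turns past progress into future progress.

**Lemma 3.1.** *Suppose that a complete run generates $x^{k+r}$, and that $\alpha,\beta\in\mathbb R^{r+1}$ satisfy*

$$\sum_{j=0}^r\alpha_jx^j=\sum_{j=0}^r\beta_jx^{k+j},\qquad \sum_{j=0}^r\alpha_j=\sum_{j=0}^r\beta_j.\tag{5}$$

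*Then*

$$\sum_{j=0}^r|\alpha_j|(v_k-v_j)\le\sum_{j=0}^r|\beta_j|(v_{k+j}-v_k).\tag{6}$$

*Proof.* Take $\omega_i,\nu_i$ from (1) at $x^k$, and define the affine functions

$$h_i(x):=\nu_i\nabla_xg(x^k,\omega_i)^T(x-x^k).$$

By convexity and (1),

$$h_i(x)\le\nu_ig(x,\omega_i),\qquad \sum_ih_i(x)\ge v_k-f(x).\tag{7}$$

Fix $i$. By (4) and (7), at most one of $h_i(x^0),\dots,h_i(x^r)$ is positive. Since $\omega_i$ is active at $x^k$, none of $h_i(x^k),\dots,h_i(x^{k+r})$ is positive. The triangle inequality and (5) therefore give

$$\sum_j|\alpha_j|h_i(x^j)\le\Big|\sum_j\alpha_jh_i(x^j)\Big|=\Big|\sum_j\beta_jh_i(x^{k+j})\Big|\le-\sum_j|\beta_j|h_i(x^{k+j}).$$

Sum over $i$ and apply the second inequality of (7) on both sides. □

**Theorem 3.1.** *Let $n\le2r$, and consider a regular complete run that generates $x^{r+1}$. Put*

$$\delta:=v_{r+1}-v_r,\qquad\Gamma:=\max_{0\le j\le r}G(x^j),\qquad q:=\frac{2\Lambda\Gamma}{2\Lambda\Gamma+\delta}<1.$$

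*For every $k\ge r+1$ such that $x^{k+r}$ is generated,*

$$v^*-v_{k+r}\le q\,(v^*-v_k).\tag{8}$$

*Moreover, a nonzero solution of the linear system (5) exists, and it yields a point $\bar x^k$ with*

$$f(\bar x^k)\le v^*,\qquad G(\bar x^k)\le\frac{2\Gamma}{\delta}(v^*-v_k).$$

*Proof.* System (5) has $n+1$ homogeneous equations in $2r+2>n+1$ unknowns. Choose a solution with $\|\alpha\|_1+\|\beta\|_1=2$. Since $v_k-v_j\ge\delta$ for $j\le r$, inequality (6) gives

$$\|\alpha\|_1\le\frac2\delta(v_{k+r}-v_k).$$

As in Radon's lemma, separate positive and negative parts in (5) and define

$$\bar x^k:=\sum_j\beta_j^+x^{k+j}+\sum_j\alpha_j^-x^j=\sum_j\beta_j^-x^{k+j}+\sum_j\alpha_j^+x^j.$$

Both expressions are convex combinations. Hence $f(\bar x^k)\le v_{k+r}\le v^*$.

Fix $\omega\in\Omega$. At most one of $x^k,\dots,x^{k+r}$ violates this constraint, and that point has weight zero in one of the two expressions. Using that expression, we obtain $g(\bar x^k,\omega)\le\|\alpha\|_1\Gamma$. Therefore

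$$G(\bar x^k)\le\frac{2\Gamma}\delta(v_{k+r}-v_k),$$

which implies the stated bound on $G(\bar x^k)$. Applying (2) at $\bar x^k$ gives

$$v^*-v_{k+r}\le\frac{2\Lambda\Gamma}{\delta}\big[(v^*-v_k)-(v^*-v_{k+r})\big].$$

Rearranging proves (8). □

If the points $\bar x^k$ are also submitted to the stopping test, such a run ends after $O(\log(1/\rho))$ iterations. The constant depends on the problem and the first $r+2$ iterates. Boundedness of $\{x^k\}$ is not required. We do not claim that the $x^k$ themselves approach the feasible set.

Regularity cannot simply be omitted. Take $r=1$ and minimize $z$ subject to $z\ge2s(1\pm y)-s^2$ for $s\in[0,1]$. A complete run started from the constraints with $s=0$ can alternate between $(y,z)=(1,0)$ and $(-1,0)$, although $v^*=1$.

The next bound holds in every dimension.

**Theorem 3.2.** *Let $f$ be $\mu$-strongly convex, let every $g(\cdot,\omega)$ be $L$-Lipschitz, and let $\rho>0$. Put*

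$$T:=\frac{2\Lambda L^2}{\mu\rho}.$$

*Then a complete run stops after at most $16\sqrt T+3T/r$ iterations.*

*Proof.* Let $K\in\{1,2,\dots,\infty\}$ be the number of iterations; the case $K=0$ is trivial. Define

$$\kappa:=\frac{2\Lambda L^2}{\mu},\qquad D_k:=\frac{v^*-v_k}{\Lambda\kappa},\qquad e_k:=\frac{G(x^k)}\kappa.$$

Lemma 2.1 and strong convexity give $v_{k+1}-v_k\ge\frac\mu2\|x^{k+1}-x^k\|^2$. Step 3 gives $G(x^k)\le L\|x^{k+1}-x^k\|$. Hence

$$D_k-D_{k+1}\ge e_k^2>T^{-2}\qquad(k<K).\tag{9}$$

Let $1\le b\le r$ and $k+b\le K$. Average $x^k,\dots,x^{k+b-1}$ with weights proportional to $1/e_j$. Each constraint is violated by at most one of these points, so the average has violation at most $\kappa/\sum_je_j^{-1}$. Its objective value is at most $v_{k+b-1}$. By (2) and the inequality between the harmonic and quadratic means,

$$D_{k+b-1}\le\Big(\sum_je_j^{-1}\Big)^{-1}\le b^{-3/2}\Big(\sum_je_j^2\Big)^{1/2}.$$

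Together with (9), this yields

$$D_k-D_{k+b}\ge b^3D_{k+b-1}^2.\tag{10}$$

Taking $k=0$ and $b=1$ shows that $D_0\le1$. Then (9) shows that $T>1$.

Suppose that $D_k\le2\theta$ with $0<\theta\le1$, and take $b=\min\{r,\lceil\theta^{-1/3}\rceil\}$. By (10), after $\lceil1/(b^3\theta)\rceil$ groups of $b$ iterations, either the run has stopped or $D$ is at most $\theta$. The number of iterations used is at most

$$b+\frac1{b^2\theta}\le3\theta^{-1/3}+\frac1{r^2\theta}.$$

Set $\theta_0:=\max\{T^{-3/2},(rT)^{-1}\}<1$. Apply this estimate to the numbers $2^i\theta_0\le1$, $i\ge0$, in decreasing order. Within $15\theta_0^{-1/3}+2/(r^2\theta_0)$ iterations, the run stops or reaches $D\le\theta_0$. By (9), at most $\theta_0T^2$ iterations remain. The total is at most

$$15\sqrt T+2T/r+\sqrt T+T/r.\qquad\square$$

**Theorem 3.3.** *If $|\Omega|=N$, a regular complete run stops after at most $(r+1)(e(r+1))^{N/(r+1)}$ iterations, even for $\rho=0$.*

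*Proof.* The sets $V(x^k)$ are pairwise distinct. Indeed, if $V(x^j)=V(x^k)$ with $j<k$, then $x^j$ is feasible for $P[\bar\Omega_k]$, contradicting $v_j<v_k$. In particular, the number $K$ of iterations is finite.

Put $M=r+1$. By (4), any $M$ consecutive nonterminal iterates include one with $1\le|V(x^k)|\le N/M$. Consequently,

$$\lfloor K/M\rfloor+1\le\sum_{0\le i\le N/M}\binom Ni\le M^{N/M}\Big(1+\frac1M\Big)^N\le(eM)^{N/M}.\qquad\square$$

## 4. Worst-case examples

In this section $M:=r+1$, $\ell=1$, and all constraints are affine. Problems 1 and 2 are posed on a hyperplane, which we identify isometrically with $\mathbb R^n$. For these two problems it is convenient to number the iterates from $k=r$. The following lemma reduces the analysis of a run to three checks.

**Lemma 4.1.** *Let $x^r,x^{r+1},\dots$ be a finite or infinite list of points, and put $B_k:=\{\omega\in\Omega:g(x^k,\omega)=0\}$. Suppose that:*

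*(i) $B_k$ consists of $n$ constraints with independent gradients, and (1) holds at $x^k$ with all $n$ multipliers positive;*

*(ii) $B_{k+1}\setminus B_k$ is a single index $\omega_k\in V(x^k)$;*

*(iii) the list satisfies (4).*

*Consider a run that starts from $B_r$ and includes $\omega_k$ among the indices added at $x^k$. It follows the list until it stops or the list ends. Along the list, $x^k$ is the unique solution of both $P[\bar\Omega_k]$ and $P[\Omega_k]$.*

*Proof.* By (i) and complementary slackness, $x^k$ is the only solution of $P[B_k]$. It is therefore the only solution of $P[B]$ whenever $B\supset B_k$ and $B\cap V(x^k)=\emptyset$.

Suppose that the run has followed the list up to $x^k$, with $B_k\subset\bar\Omega_k$. Step 2 keeps $B_k$, so (ii) gives $B_{k+1}\subset\bar\Omega_{k+1}$. Every index of $\bar\Omega_{k+1}$ belongs to one of $A(x^k),\dots,A(x^{k-r+1})$. By (iii), none of them is violated by $x^{k+1}$. This completes the induction. □

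In Problems 1 and 2, $M$ blocks of variables share a fixed total. At each iterate, $r$ blocks are *pinned* at corners. The remaining *free* block absorbs the excess and contains all violated constraints. Adding these constraints only passes the excess to the next block.

### Problem 1

Let $R>0$, $a:=R/(2M)$ and $\varepsilon\in\{0,1\}$. Take a sequence $0\le s_0<s_1<\dots<1/2$, finite or converging to $1/2$, with

$$s_{t+1}-s_t>2\varepsilon R.\tag{11}$$

Block subscripts are read modulo $M$. Put $S_i:=\{s_t:t\equiv i \bmod M\}\cup\{1/2,1\}$. On the hyperplane

$$\Big\{x=(y,z)\in\mathbb R^M\times\mathbb R^M:\ \sum_iy_i=R\Big\},$$

of dimension $n=2r+1$, consider

$$\min\ \sum_iz_i+\frac\varepsilon2\|x\|^2\quad\text{s.t.}\quad g(x,(i,s)):=sy_i-\frac a2s^2-z_i\le0\quad(0\le i<M,\ s\in S_i).$$

The index set is compact, and large values of the $z_i$ give a Slater point. The point with $y_i=2a$ and $z_i=3a/2$ for all $i$ is optimal. It has multiplier $1+3\varepsilon a/2$ on each constraint $(i,1)$.

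For $k\ge r$ such that $s_{k+r}$ exists, define $x^k$ by making the constraints $(t\bmod M,s_t)$ active for $k-r\le t\le k+r$. For $t=k+1,\dots,k+r$, block $t$ is then pinned at $y_t=a(s_{t-M}+s_t)/2$. Block $k$ is free, and $y_k$ is determined by the hyperplane equation. In particular, these $n$ equations have a unique solution.

**Lemma 4.2.** *These points satisfy the hypotheses of Lemma 4.1. At each of them, $G(x^k)>R/4$ and $0\le z_i\le y_i/2\le R/2$ for all $i$.*

*Proof.* In a pinned block $t$,

$$g(x^k,(t,s))=-\frac a2(s-s_t)(s-s_{t-M}).$$

This is negative for all $s\in S_t$ other than $s_{t-M}$ and $s_t$, since no element of $S_t$ lies between them. In the free block,

$$g(x^k,(k,s))=(s-s_k)\Big(y_k-\frac a2(s+s_k)\Big).$$

The last factor is at least $R-ra-a=R/2$. Hence $B_k$ consists exactly of the $n$ prescribed constraints, and $V(x^k)$ consists of the constraints of block $k$ with $s>s_k$. Taking $s=1$ gives $G(x^k)>R/4$.

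The new element of $B_{k+1}$ has slope $s_{k+M}$ and lies in block $k$, which proves (ii). At the preceding $r$ points of the list, as far as they exist, block $k$ is pinned between the slopes $s_{k-M}$ and $s_k$. Its constraints with $s>s_k$ are strictly satisfied there, which proves (iii).

In each block we have $z_i=sy_i-as^2/2$ for some $s\in[0,1/2)$ with $y_i\ge as/2$. Together with $\sum_iy_i=R$, this gives the bounds on the coordinates.

It remains to check the multipliers. With a multiplier $u$ for the hyperplane equation, condition (1) reads

$$\sum_s\nu_{i,s}=1+\varepsilon z_i,\qquad\sum_ss\,\nu_{i,s}=u-\varepsilon y_i\qquad(0\le i<M).$$

The free block has the positive multiplier $1+\varepsilon z_k$ and determines $u=\varepsilon y_k+s_k(1+\varepsilon z_k)$. In a pinned block $t$,

$$\Big|\frac{u-\varepsilon y_t}{1+\varepsilon z_t}-s_k\Big|=\frac{\varepsilon\,|y_k-y_t+s_k(z_k-z_t)|}{1+\varepsilon z_t}\le2\varepsilon R.$$

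By (11), the ratio $(u-\varepsilon y_t)/(1+\varepsilon z_t)$ lies in $(s_{k-1},s_{k+1})\subset(s_{t-M},s_t)$. Both multipliers of the block are therefore positive. □

**Theorem 4.1.** *For every $r\ge1$ and $n\ge2r+1$, there are a linear problem satisfying Assumption 1.1 and a finite initial set with the following property. For $\rho\le1/4$, the complete run is infinite, bounded and regular, and its subproblems have unique nondegenerate solutions. Every iterate satisfies*

$$G(x^k)>\tfrac14,\qquad v^*-v_k\ge\tfrac14.$$

*Proof.* In Problem 1 take $\varepsilon=0$, $R=1$ and $s_t=1/2-2^{-t-1}$. Then $v^*=3/4$, while Lemma 4.2 gives $v_k\le1/2$. Lemmas 4.1, 4.2 and 2.1 give the other assertions for $n=2r+1$. For larger $n$, append variables with objective coefficient one and nonnegativity constraints, and include those constraints in the initial set. □

So the condition $n\le2r$ in Theorem 3.1 is sharp for every $r$.

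The example also shows that adding more constraints can do harm. Let $r=1$, use the same start, and add only the most violated constraint. The first addition is $(1,1)$. Since $s_1<s_2<1$, the next solution has block $1$ pinned between the slopes $s_1$ and $1$, with violations at most $a/8$. Block $0$ is free, so the second addition is $(0,1)$. These two constraints already force the value $3/4$. Thus single exchange reaches $v^*$ in two iterations, while complete exchange never approaches it.

### Problem 2

We now encode exponentially many slopes with few constraints. Let $d\ge2$. The variables are $y_{i,j}$ for $0\le i<M$ and $0\le j\le d$, restricted to the hyperplane $\sum_iy_{i,0}=4M$. The constraints are

$$g(x,(i,j,\sigma)):=\sigma y_{i,j-1}-2^{-j}-y_{i,j}\le0\qquad(0\le i<M,\ 1\le j\le d,\ \sigma=\pm1).$$

Thus $n=Md+r$ and $N=2Md$. Choosing $y_{i,j}=|y_{i,j-1}|+1$ gives a Slater point. With $h:=2^{1-d}/M$, the objective is

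$$f(x):=\sum_i\varphi_i(x)+\frac\varepsilon2\|x\|^2,\qquad\varphi_i(x):=ih\,y_{i,0}+\sum_{j=1}^d2^{-j}y_{i,j},$$

where either $\varepsilon=0$ or $\varepsilon=2^{-d}/(20M^2d)$. Each coefficient is a rational number with $O(d+\log M)$ bits.

**Theorem 4.2.** *For both values of $\varepsilon$, Problem 2 has an initial set from which every run of Algorithm 2.1 with $0\le\rho\le6M$ is regular and takes exactly*

$$M(2^d-2)+1\ \ge\ 2^{N/(2r+2)}$$

*iterations, whatever choices are made in Steps 2 and 3. Inequality (2) holds with $\Lambda=4M$.*

*Proof.* We first describe a single block. Divide $[-1,1]$ into $2^d$ equal closed intervals $I_0,\dots,I_{2^d-1}$, numbered from left to right. Fix $t=pM+i$ with $0\le p<2^d$ and $0\le i<M$. For $0\le j\le d$, let $c_j$ be the midpoint of the interval that contains $I_p$ after $j$ bisections of $[-1,1]$. Then $c_0=0$ and $c_j=c_{j-1}+\pi_j2^{-j}$. Here $\pi_j=1$ if $I_p$ lies to the right of $c_{j-1}$, and $\pi_j=-1$ otherwise. Put $\pi_0=1$ and

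$$C_t:=\{(i,j,\pi_{j-1}\pi_j):1\le j\le d\},\qquad Y_t(\eta):=\big(\pi_j(\eta-c_j)\big)_{j=0}^d.$$

When block $i$ equals $Y_t(\eta)$, all constraints of $C_t$ are active. The other constraint at level $j$ has the value

$$-2\pi_j(\eta-c_{j-1}).\tag{12}$$

For $\eta\in I_p$, all values (12) are nonpositive. The block is then feasible, and it is determined by $\eta$ through $y_{i,j}=|y_{i,j-1}|-2^{-j}$. Each endpoint of $I_p$ other than $\pm1$ equals exactly one of $c_0,\dots,c_{d-1}$. Consequently, at the common endpoint of $I_{p-1}$ and $I_p$, the vectors $Y_{t-M}$ and $Y_t$ coincide and have exactly $d+1$ active constraints. Since $C_{t-M}\ne C_t$, these constraints form $C_{t-M}\cup C_t$.

For $\eta>1$, none of the values (12) vanishes, and the positive ones are those with $\pi_j=-1$. There are none if $p=2^d-1$. Otherwise the largest value is attained only when $c_{j-1}$ is the right endpoint of $I_p$. Hence the unique most violated constraint is the element of $C_{t+M}\setminus C_t$. By (12), all the violated constraints are strictly satisfied when $\eta$ is the left endpoint of $I_p$.

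Next we define $x^k$ for $r\le k\le M(2^d-1)$. For $t=k+1,\dots,k+r$, pin block $t\bmod M$ at $Y_t(\eta)$, where $\eta$ is the left endpoint of $I_{\lfloor t/M\rfloor}$. Set the free block $k\bmod M$ equal to $Y_k(\eta_k)$, where $\eta_k$ is determined by the hyperplane equation. Then

$$3M+1\le\eta_k\le5M-1.$$

The active set is $B_k=\bigcup_{t=k-r}^{k+r}C_t$, and it has $Md+r=n$ elements.

The description of a single block shows that (ii) of Lemma 4.1 holds and that $\omega_k$ is the unique most violated constraint. It also gives $G(x^k)>6M$, except at the last point, which is feasible. At the preceding $r$ points of the list, block $k\bmod M$ is pinned at the left endpoint of $I_{\lfloor k/M\rfloor}$. This proves (iii).

To verify (i), first let $\varepsilon=0$. For $t=pM+i$, define

$$\nu_j:=\pi_j\sum_{l=j}^d\pi_l2^{-l}\in[2^{-d},2^{1-j}],\qquad s_t:=ih+c_d=-1+2^{-d}+th.$$

Comparing coefficients gives the identity

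$$\varphi_i(x)+\sum_{j=1}^d\nu_j\,g\big(x,(i,j,\pi_{j-1}\pi_j)\big)=s_ty_{i,0}+\text{const}.\tag{13}$$

Use (13) with $t=k$ for the free block. For the pinned block belonging to $t$, average the identities for $t-M$ and $t$ with weights $(t-k)/M$ and $1-(t-k)/M$. The resulting slope is $s_k$ in every block, so the sum of the right-hand sides is constant on the hyperplane. This proves (1). Each multiplier on $B_k$ is at least $2^{-d}/M$, and their sum is at most $2M$.

Now let $\xi$ be parallel to the hyperplane. Let $U_i$ be the sum of $|g(x^k+\xi,\omega)|$ over the indices $\omega\in B_k$ in block $i$. Every level has an active constraint, so the absolute values of the coordinates of $\xi$ in block $i$ differ by at most $U_i$. A pinned block has two active constraints at some level $j$, which gives $|\xi_{i,j-1}|\le U_i/2$. Since $\sum_i\xi_{i,0}=0$, it follows that

$$\|\xi\|_\infty\le2\sum_{\omega\in B_k}|g(x^k+\xi,\omega)|.\tag{14}$$

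Thus the $n$ linear forms $\xi\mapsto g(x^k+\xi,\omega)$, $\omega\in B_k$, form a basis. This proves (i) for $\varepsilon=0$.

Applying (14) to the vectors of the dual basis shows that the form $\xi\mapsto\varepsilon(x^k)^T\xi$ has coefficients of modulus at most $2\varepsilon\|x^k\|_1$ in this basis. Also,

$$\|x^k\|_1\le2r+5M(d+1)\le9Md.$$

For $\varepsilon=2^{-d}/(20M^2d)$, each multiplier therefore changes by less than $2^{-d}/M$. The multipliers stay positive, and their sum is at most $4M$.

Step 3 must add $\omega_k$, so Lemma 4.1 applies to every run started from $B_r$. The number of iterations is $M(2^d-1)-r=M(2^d-2)+1\ge2^d$. The last point is optimal, and its multipliers give $\Lambda=4M$. □

For $r=1$, we obtain a strictly convex problem with $2d+1$ variables and $4d$ constraints that needs $2^{d+1}-3$ iterations. This applies to the algorithm of [20] whenever the added indices include a most violated one. More generally, a bound polynomial in $N$ for Algorithm 2.1 requires $r$ to be at least of order $N/\log N$. By Theorem 3.3, a retention length of order $N\log\log N/\log N$ suffices for regular complete runs.

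### Problem 3

The last example is a chain of the kind used in oracle lower bounds; compare [5]. Put $b_j:=4-2j/n$ and consider

$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad b_1-x_1\le0,\qquad x_{j-1}-\tfrac2n-x_j\le0\quad(2\le j\le n).$$

Take $\rho=1$ and $\bar\Omega_0=\emptyset$. The first $k$ constraints have the solution $x^k=(b_1,\dots,b_k,0,\dots,0)$, at which they are all active. For $k<n$, constraint $k+1$ is violated by $b_{k+1}\ge2$, and the later ones are slack. Every run therefore takes exactly $n$ iterations.

The optimal multipliers are $\nu_j=\sum_{i\ge j}b_i\le4n$. Hence we may take $\Lambda=4n^2$, $L^2=2$ and $\mu=1$, which gives $2\Lambda L^2/(\mu\rho)=16n^2$.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $r\ge1$ and $T\ge16$. Among strongly convex quadratic programs, with tolerances satisfying $2\Lambda L^2/(\mu\rho)\le T$ and with prescribed initial sets, there is*

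*(a) an instance on which the complete run takes at least $c(\sqrt T+T/r)$ iterations;*

*(b) an instance on which every run of Algorithm 2.1 takes at least $c\big(\sqrt T+T/(r\log T)\big)$ iterations.*

*Proof.* Problem 3 with $n=\lfloor\sqrt T/4\rfloor$ forces at least $\sqrt T/8$ iterations. If $T<1728r^2$, then $T/r<42\sqrt T$, and both assertions follow. Assume now that $T\ge1728r^2$. It suffices to obtain the second term in each bound, since we may then take the worse of two instances.

For (a), use Problem 1 with $\varepsilon=1$, $R=48r/T\le1$ and $\rho=R/4$. Take all slopes $s_t=3Rt$ that are less than $1/2$. We may use $\mu=1$, $L^2=2$ and $\Lambda=3r\ge M+3R/4$, so that $2\Lambda L^2/(\mu\rho)=T$. By Lemmas 4.1 and 4.2, the number of iterations is at least

$$\frac1{6R}-2r=\frac T{288r}-2r\ge\frac T{432r}.$$

For (b), use Problem 2 with $\varepsilon>0$ and $\rho=6M$. Here $\mu=\varepsilon$, $L^2=2$ and $\Lambda=4M$, so

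$$\frac{2\Lambda L^2}{\mu\rho}\le54M^2d\,2^d.$$

Choose the largest $d$ for which the right-hand side is at most $T$. Since $T\ge432M^2$, we have $d\ge2$. Moreover, $d+1\le\log_2T$. By Theorem 4.2 and the maximality of $d$, every run takes at least

$$M2^{d-1}>\frac T{216M\log_2T}$$

iterations. □

Table 1 collects the results for the complete method.

**Table 1.** Worst-case behavior of complete runs with retention length $r$.

| Setting | Guarantee | Example |
|---|---|---|
| Convex problem, regular run | Linear convergence of the values if $n\le2r$ | Wrong limit for every $n>2r$ |
| Strongly convex objective, Lipschitz constraints | At most $16\sqrt T+3T/r$ iterations | At least $c(\sqrt T+T/r)$, for $T\ge16$ |
| $N$ constraints, regular run | At most $(r+1)(e(r+1))^{N/(r+1)}$ iterations | At least $2^{N/(2r+2)}$, for $N=2(r+1)d$, $d\ge2$ |

## 5. Concluding remarks

In the worst case, adding all violated constraints does not compensate for dropping slack ones early. For regular complete runs, retention for $\lceil n/2\rceil$ iterations is exactly what is needed to guarantee convergence of the values. Under strong convexity, a retention length of order $\sqrt T$ is necessary and sufficient for the best dimension-free order $\sqrt T$.

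Several questions remain. The exponents in Theorems 3.3 and 4.2 differ by a factor of order $\log(r+1)$. The ratio in Theorem 3.1 depends on the initial progress, so that theorem does not give a polynomial bound in the input size. Problems 1 and 2 use prescribed initial sets. Finally, our lower bounds do not address rules that omit the most violated constraint, rules that add or retain constraints because their slack is small, or methods that change the subproblem by a proximal term, as in [4].

## References

1. B. Beach, R. Hildebrand, and J. Huchette (2022). Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization* 84:869–912.
2. A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26:193–205.
3. R. E. Bixby, J. W. Gregory, I. J. Lustig, R. E. Marsten, and D. F. Shanno (1992). Very large-scale linear programming: A case study in combining interior point and simplex methods. *Operations Research* 40:885–897.
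4. G. Bigi and R. Tomassini (2026). Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization. arXiv:2611.03920.
5. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford (2021). Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778.
6. K. L. Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42:488–499.
7. J. A. De Loera, J. Haddock, and L. Rademacher (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing* 49:138–169.
8. B. C. Eaves and W. I. Zangwill (1971). Generalized cutting plane algorithms. *SIAM Journal on Control* 9:529–542.
9. J. Fearnley (2010). Exponential lower bounds for policy iteration. In: *Automata, Languages and Programming*, Lecture Notes in Computer Science 6199, Springer, pp. 551–562.
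10. O. Friedmann (2011). An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science* 7(3).
11. R. Hettich and K. O. Kortanek (1993). Semi-infinite programming: Theory, methods, and applications. *SIAM Review* 35:380–429.
12. R. G. Jeroslow (1973). The simplex algorithm with the pivot rule of maximizing criterion improvement. *Discrete Mathematics* 4:367–377.
13. V. Klee and G. J. Minty (1972). How good is the simplex algorithm? In: *Inequalities III* (O. Shisha, ed.), Academic Press, pp. 159–175.
14. K. G. Murty (1980). Computational complexity of parametric linear programming. *Mathematical Programming* 19:213–219.
15. A. Oustry and M. Cerulli (2025). Convex semi-infinite programming algorithms with inexact separation oracles. *Optimization Letters* 19:437–462.
16. I. Schurr and T. Szabó (2005). Jumping doesn't help in abstract cubes. In: *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science 3509, Springer, pp. 225–235.
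17. D. M. Topkis (1970). Cutting-plane methods without nested constraint sets. *Operations Research* 18:404–413.
18. G. A. Watson (1975). A multiple exchange algorithm for multivariate Chebyshev approximation. *SIAM Journal on Numerical Analysis* 12:46–52.
19. D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94:103–114.
20. L. Zhang and S.-Y. Wu (2016). An efficient algorithm for min-max convex semi-infinite programming problems. *Numerical Functional Analysis and Optimization* 37:1037–1053.
21. L. Zhang, S.-Y. Wu, and M. A. López (2010). A new exchange method for convex semi-infinite programming. *SIAM Journal on Optimization* 20:2959–2977.
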